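# Minimax Identical Binary Quantizers in Laplace-Mixture Noise: When Is Antisymmetry Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether symmetric noise justifies an antisymmetric quantizer when identical one-bit sensors estimate a bounded location parameter under the maximum Cramér–Rao bound (CRB) criterion. For every bounded scale mixture of Laplacian densities, at every SNR, we determine all minimax quantizers with no restriction on their shape. Each has constant Fisher information and consists of a dithered threshold and at most one additional fixed threshold, which sends outliers of both signs to the same symbol. The additional threshold is never used if the mixing rate has a log-concave density, and it is always needed if the noise tail is heavier than Cauchy. For double Pareto noise, antisymmetry is therefore optimal exactly when the tail index is at least one, whatever the SNR. We also obtain the Laplacian solution in closed form and show that the cost of antisymmetry can be unbounded.

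**Index Terms**—Minimax CRB, dithering, heavy-tailed noise, probabilistic quantization, distributed estimation

## I. Introduction

The fusion center (FC) of a sensor network must often estimate a parameter from severely compressed readings. We consider $N$ sensors that observe
$$X_n=\theta+W_n,\qquad 1\le n\le N,$$
where $\theta\in[-1,1]$ is unknown and the $W_n$ are independent with a known symmetric density $f$. Since the range and the noise are both symmetric, it is customary to use a rule that treats $x$ and $-x$ in opposite ways. This paper asks when that choice is right.

### A. Identical one-bit quantizers

Every sensor sends one of two symbols, $\mathcal S_0$ or $\mathcal S_1$, over an error-free link. A quantizer is a measurable function $\gamma:\mathbb R\to[0,1]$ giving the probability of $\mathcal S_1$ for each reading. Quantizers that agree almost everywhere are identified. The *mirror image* of $\gamma$ is $1-\gamma(-x)$, and $\gamma$ is *antisymmetric* if it equals its mirror image.

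### B. Noise model

We assume throughout that $f$ is a *Laplace mixture*,
$$f(w)=\mathbb E\left[\tfrac{\Lambda}{2}e^{-\Lambda|w|}\right],\qquad \Lambda>0,\quad \mathbb E\Lambda<\infty. \tag{1}$$
By Bernstein's theorem, these are exactly the bounded symmetric densities that are completely monotone on $(0,\infty)$. They include the Laplacian density, its finite mixtures, the double Pareto densities, and the generalized Gaussian densities of shape at most one. No moment of the noise is assumed finite, so SNR refers to the inverse of its scale. We write $\bar F(w)=P(W_1>w)$.

### C. Performance metric

Let $g=f*\gamma$ be the probability of $\mathcal S_1$ as a function of $\theta$, and put
$$q=2\gamma-1,\qquad u=2g-1=f*q,\qquad \psi=\arcsin u.$$
Since $f'$ is integrable, $u$ is continuously differentiable. Since $f>0$, we have $|u|<1$ for every nonconstant quantizer. The Fisher information of one bit is
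$$I(\theta)=\frac{g'(\theta)^2}{g(\theta)(1-g(\theta))}=\psi'(\theta)^2. \tag{2}$$
The maximum CRB is $\phi(\gamma,f)=\sup_{|\theta|<1}1/I(\theta)$. We denote its infimum over all quantizers by $\phi(f)$, and its infimum over antisymmetric quantizers by $\phi_A(f)$. A quantizer attaining $\phi(f)$ is called *minimax*.

### D. Previous work

Dithering before a threshold was studied in [3]. Chen and Varshney [2] proved that the noiseless value of $\phi$ is $4/\pi^2$, attained by the Sine Quantizer. Kar, Chen and Varshney [1] treated noisy observations within the antisymmetric class. For unimodal noise they showed that one may take $\gamma=0$ to the left of $-1$ and $\gamma=1$ to the right of $1$. They also gave a condition for optimality of the Threshold Quantizer, which does not cover Laplacian noise, and otherwise optimized numerically.

Vempaty *et al.* [4] proposed deconvolving a target response $g$. Their minimax target reaches $0$ and $1$, so it cannot be realized when $f>0$ everywhere. Protocols in which the FC knows a different rule for each sensor [7], [8] pose a different problem. We know of no earlier determination of $\phi(f)$ for any density of the form (1).

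The closest work on asymmetry is by Farias, Moisan and Brossier [5]. For a single threshold and a single parameter value, they showed that an off-center threshold is better when the density has a sufficiently flat top. Asymmetric quantizers also improve the low-SNR capacity of the Gaussian channel [6].

The mechanism studied here is different. Suppose, as an idealization, that a reading equals $\theta$ with probability $1-\varepsilon$ and equals $\pm\infty$ with probability $\varepsilon/2$ each. An antisymmetric quantizer confines $g$ to $[\varepsilon/2,1-\varepsilon/2]$. A quantizer that sends both outliers to $\mathcal S_1$ confines it to $[\varepsilon,1]$. By (2), the best worst-case information is $\arcsin^2(1-\varepsilon)$ in the first case and $\arcsin^2\sqrt{1-\varepsilon}$ in the second, which is 24% larger at $\varepsilon=0.1$. With an actual density, however, a second threshold at $-t$ also lowers $g'(\theta)$ by $f(\theta+t)$.

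In this paper we resolve that tradeoff by solving the unrestricted minimax problem for all densities (1). The proofs use three classical ideas: the link between exponential mixtures and Lévy generators [9], Christoffel–Darboux identities of the kind found in Kreĭn's theory of convolution equations on an interval (see [10]), and the extremality of likelihood-ratio rules [11].

## II. Main Results

We begin with two definitions, the first taken from [1].

**Definition 1.** A quantizer is *admissible* if $g$ is increasing on $[-1,1]$.

A finite maximum CRB forces $g'$ to have constant sign. Exchanging the two symbols therefore lets us consider only admissible quantizers.

**Definition 2.** Let $1<t\le\infty$ and let $Q$ be a probability measure on $[-1,1]$. The *Dithered Band Quantizer* $(t,Q)$ draws a private $V\sim Q$ and outputs $\mathcal S_0$ exactly when $-t\le X<V$.

For $t=\infty$ this is a dithered threshold. For finite $t$ it is neither monotone nor antisymmetric.

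The solution is expressed through one measure determined by the noise. Below, $\check m$ denotes the reflection of a measure $m$, and $dz$ is Lebesgue measure on $[-1,1]$.

**Lemma 1** *(Boundary measure).* There is exactly one finite measure $m=b\delta_1+\rho(z)\,dz$, with $b\ge0$ and $\rho\ge0$ nondecreasing, for which
$$K(x)=\bar F(x-1)+\int f(x-z)\,m(dz) \tag{3}$$
is constant on $[-1,1]$. Write this constant as $1-p$, and put $r=1-2p$. Then:

(a) $K$ is nonincreasing on $\mathbb R$, and $0\le p<1/2$. The *equilibrium measure* $e=(dz+m+\check m)/r$ satisfies $f*e=1$ on $[-1,1]$.

(b) Let $M(\lambda)=e^{\lambda}+\lambda\int e^{\lambda z}m(dz)$. For $0<\omega\le\pi/2$,
$$M(i\omega)=R(\omega)e^{i\chi(\omega)},\qquad R>1,\quad \omega\le\chi<\omega+\pi/2.$$

(c) For every finite $t>1$ there is a finite measure $B_t\ge0$ on $[-1,1]$ such that $(f*B_t)(\theta)=f(\theta+t)$ for $|\theta|\le1$.

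The proof is in Appendix A. For $t\ge1$ put $\tilde K(t)=1-K(-t)$, and define
$$H(\omega,t)=\arcsin\frac{r+2\tilde K(t)}{R(\omega)}+\arcsin\frac{r-2K(t)}{R(\omega)}, \tag{4}$$
with $K(\infty)=\tilde K(\infty)=0$. Both numerators lie in $[-1,1]$.

**Theorem 1** *(Exact minimax design).* Let $f$ be any density of the form (1).

(a) The equation
$$2\chi(\omega)=\max_{1<t\le\infty}H(\omega,t) \tag{5}$$
has exactly one root $\omega_*$ in $(0,\pi/2)$, and $\phi(f)=\omega_*^{-2}$.

(b) For each maximizer $t$ at $\omega_*$, the Dithered Band Quantizer constructed in Section III has $I(\theta)=\omega_*^2$ throughout $[-1,1]$. These quantizers and their mirror images are the only admissible minimax quantizers.

(c) We have $\phi_A(f)=\omega_A^{-2}$, where $\omega_A$ is the smallest positive solution of
$$\omega\int\cos(\omega z)\,e(dz)=2. \tag{6}$$
Exactly one admissible antisymmetric quantizer attains this value, and it is a dithered threshold. It is minimax if and only if $H(\omega_A,t)\le H(\omega_A,\infty)$ for all $t>1$.

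The proof is in Appendix C. The test in (c) can often be decided from the shape of the noise alone.

**Theorem 2** *(Optimality and failure of antisymmetry).*

(a) If $\Lambda$ is constant or has a log-concave density, then the antisymmetric dithered threshold of Theorem 1(c) is the unique admissible minimax quantizer.

(b) If $\limsup_{w\to\infty}w\bar F(w)=\infty$, then $\phi(f)<\phi_A(f)$, and every maximizer in (5) at $\omega_*$ is finite.

The proof is in Appendix D. Both hypotheses are invariant under rescaling of the noise, so each conclusion holds at every SNR. In case (b), no dithered threshold is minimax. The reduction in [1] to quantizers that are constant on each side of $[-1,1]$ also fails outside the antisymmetric class.

*Example 2.1 (Double Pareto density).* Let
$$f(w)=\frac{\alpha}{2s}\left(1+\frac{|w|}{s}\right)^{-1-\alpha},\qquad \alpha,s>0.$$
Here $\Lambda$ has density proportional to $\lambda^{\alpha-1}e^{-s\lambda}$, which is log-concave for $\alpha\ge1$. For $\alpha<1$ we have $w\bar F(w)\to\infty$. Hence, for every scale $s$,
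$$\phi_A(f)=\phi(f)\quad\Longleftrightarrow\quad\alpha\ge1.$$

Antisymmetry can also fail for noise with finite moments of every order, and by an arbitrarily large factor.

**Proposition 1** *(Unbounded cost of antisymmetry).* Let $f(w)\propto\exp(-|w/s|^\beta)$ with $0<\beta<1/2$. There is a constant $C_\beta>0$ such that
$$\phi_A(f)/\phi(f)\ge C_\beta\, s^{1-2\beta}$$
for all sufficiently large $s$.

The proof is in Appendix E.

## III. Construction of the Dithered Band Quantizer

Fix $\omega\in(0,\pi/2)$ and $t\in(1,\infty]$ satisfying $2\chi(\omega)=H(\omega,t)$.

*Phase:* Define $c$ by the two equivalent equations
$$\chi+c=\arcsin\frac{r+2\tilde K(t)}R,\qquad \chi-c=\arcsin\frac{r-2K(t)}R. \tag{7}$$
Since $R>1$, we have $\omega+|c|\le\chi+|c|<\pi/2$.

*Dither:* Let $\nu\ge0$ be the measure on $[-1,1)$ with $\nu([-1,z])=\rho(z+)$. It satisfies $\int(1-y)\,\nu(dy)=\int\rho<\infty$. Put
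$$S_c(x)=\int_{[-1,x]}\cos\big(\omega(x-y)+\chi+c\big)\,\nu(dy),$$
and define a finite measure on $[-1,1]$ by
$$P_c=b\cos(\chi+c)\,\delta_1+b\cos(\chi-c)\,\delta_{-1}+\big[R\cos(\omega x+c)+S_c(x)+S_{-c}(-x)\big]dx. \tag{8}$$
With $C=\int f\,dP_0$ and $B_\infty=0$, set
$$Q=\frac{\omega}{2C}P_c+B_t. \tag{9}$$

**Lemma 2** *(Validity of the construction).* The measure $P_c$ is nonnegative, with strictly positive density on $(-1,1)$, and $Q$ is a probability measure. The quantizer $(t,Q)$ satisfies
$$u(\theta)=\sin(\omega\theta+c),\qquad |\theta|\le1.$$

The proof is in Appendix B.

*Implementation notes:* If $\bar Y$ is the fraction of sensors sending $\mathcal S_1$, the maximum-likelihood estimate is $(\arcsin(2\bar Y-1)-c)/\omega$, clipped to $[-1,1]$. When $\Lambda$ takes $n$ values, the construction in Appendix A makes $\rho$ a linear combination of a constant and $2n-2$ known exponentials. Finding $m$ is then a finite linear system.

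## IV. Illustrative Examples

*Laplacian noise:* Let $f(w)=e^{-|w|/b}/(2b)$, with variance $\sigma^2=2b^2$. Substitution in (3) gives $m=b\delta_1$ and $p=0$. Thus $R=\sqrt{1+b^2\omega^2}$ and $\chi=\omega+\arctan(b\omega)$. By Theorems 1 and 2, $\phi(f)=\omega^{-2}$, where
$$\omega+2\arctan(b\omega)=\frac\pi2. \tag{10}$$
Since $q=u-b^2u''$, the unique admissible minimax quantizer is
$$\gamma(x)=\begin{cases}0,&x<-1,\\ \frac12\left[1+(1+b^2\omega^2)\sin\omega x\right],&|x|<1,\\ 1,&x>1.\end{cases}$$
Table I compares it with the Threshold Quantizer, whose maximum CRB is $b^2(2e^{1/b}-1)$.

**Table I. Maximum CRB in Laplacian noise**

| $\sigma$ | 0.05 | 0.2 | 0.7 | 2 |
|---|---|---|---|---|
| Minimax | 0.465 | 0.664 | 1.53 | 5.03 |
| Threshold | $4.8\times10^9$ | 47.1 | 3.45 | 6.11 |

*Recovery of the noiseless limit:* Expanding (10) gives
$$\phi(f)=\frac4{\pi^2}\big(1+\sqrt2\,\sigma\big)^2+O(\sigma^3).$$
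For the same noise, the limiting maximum CRB of the Sine Quantizer is at least $16/\pi^2$ [1]. That factor of four is therefore entirely avoidable.

*Necessity of randomization:* By Lemma 2 and Theorem 1(b), every minimax quantizer for a density (1) satisfies $0<\gamma<1$ on $(-1,1)$. No deterministic quantizer is minimax at any SNR. This explains why the optimized and threshold curves for Laplacian noise in [1] do not merge.

## V. Conclusion

We determined all minimax identical binary quantizers for Laplace-mixture noise and obtained an exact test for optimality of the antisymmetric design. For double Pareto noise, the test changes at the Cauchy tail index, independently of the SNR.

The results have two limitations. First, the class (1) excludes densities that are smooth at the origin, including the Gaussian and Cauchy densities themselves. Second, when neither hypothesis of Theorem 2 holds, the test in Theorem 1(c) must be evaluated at the given noise scale.

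## Appendix A: Proof of Lemma 1

For any $m$ of the stated form, take $\nu$ as in Section III. Define a functional on $C^1[-1,1]$ by
$$T\varphi=\varphi(1)+\int\varphi'\,dm=\varphi(1)+b\varphi'(1)+\int\big(\varphi(1)-\varphi(y)\big)\nu(dy). \tag{11}$$
Regarding $T$ as a distribution, put
$$k=-K'=f(\cdot-1)-f'*m=f*T.$$
Then $k$ is integrable and $\int k=1$. Fubini's theorem gives
$$T(f*q)=\langle k,q\rangle:=\int kq \tag{12}$$
for every bounded measurable $q$.

*Existence for finite mixtures.* Suppose $\Lambda$ takes $n$ values. The Fourier transform of $f$ is $\hat f(\xi)=\Psi(\xi^2)$, where $\Psi(z)=\mathbb E[\Lambda^2/(\Lambda^2+z)]$. This rational function decreases strictly between its poles. It has $n-1$ simple negative zeros, and $1/\Psi$ has a negative residue at each. Partial fractions give
$$1/\hat f(\xi)=1+J+D\xi^2-\hat j(\xi),$$
where $D>0$, $j$ is a nonnegative combination of $n-1$ Laplacian densities, and $J=\int j$. Thus
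$$\mathcal Lv=(1+J)v-Dv''-j*v$$
inverts convolution with $f$.

Let $\Omega=\{|x|>1\}$. Let $\mathcal G$ be the Green operator of $1+J-D\,d^2/dx^2$ on $\Omega$ with zero boundary values, its output extended by zero to $[-1,1]$. It preserves nonnegativity and has norm at most $1/(1+J)$ on both $L^1$ and $L^\infty$. For bounded integrable $v_0\ge0$, the Neumann series therefore solves
$$v=v_0+\mathcal G(j*v),\qquad v\ge0.$$
The second term is $C^2$ on each closed half-line and vanishes at $\pm1$.

Take $v_0(x)=\exp(-(x-1)\sqrt{(1+J)/D})\,1_{x>1}$. Then $\mathcal Lv=0$ in $\Omega$. Accounting for the jumps at $\pm1$ gives
$$\langle\mathcal Lv,\varphi\rangle=D\varphi'(1)-Dv'(1+)\varphi(1)-\int\varphi\,d\nu_0,$$
where
$$\nu_0=-Dv'(-1-)\,\delta_{-1}+(j*v)1_{(-1,1)}\,dy\ge0.$$
Also $\langle\mathcal Lv,1\rangle=\int v>0$. Hence $T=\mathcal Lv/\int v$ has the form (11), and $k=v/\int v$ is nonnegative and vanishes on $(-1,1)$. So $K$ is nonincreasing and is constant on $[-1,1]$.

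For (c), take instead for $v_0$ the Green function with pole at $-t$. Then $\mathcal Lv=\delta_{-t}-B_t$, where $B_t=Dv'(1+)\delta_1+\nu_0\ge0$ has mass $1-\int v\le1$. Thus $f(\cdot+t)-f*B_t=v$, which vanishes on $[-1,1]$.

*Existence in general.* Choose positive finite-valued $\Lambda_n\to\Lambda$ in $L^1$. Then $f_n\to f$ uniformly and $\bar F_n\to\bar F$ pointwise. Since $K_n(0)\le1$, the mass of $m_n$ is at most $1/f_n(1)$, so a subsequence converges weakly to a measure $m$.

The functions $z\mapsto m_n([-1,z])$ are convex on $[-1,1)$, vanish at $-1$, and are uniformly bounded. Hence $m$ has the required form. Along the subsequence $K_n\to K$ pointwise, so $K$ is nonincreasing and is constant on $[-1,1]$. Weak limits also give (c).

*Part (a).* We have $p\ge0$ because $K\le1$. From (3),
$$K(x)+K(-x)-1=\big(f*(dz+m+\check m)\big)(x). \tag{13}$$
On $[-1,1]$ the left side equals $r$. This proves $r>0$ and $f*e=1$ there.

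*Uniqueness.* For a finite signed measure $\mu$ on $[-1,1]$,
$$f*\mu=0\text{ on }[-1,1]\quad\Longrightarrow\quad\mu=0, \tag{14}$$
because $\int(f*\mu)\,d\mu=\frac1{2\pi}\int\hat f|\hat\mu|^2$ and $\hat f>0$.

Every solution $m$ has bounded density near $-1$, so $k$ is continuous there. Also $f'<0$ on $(0,\infty)$. Therefore
$$k(-1-)=0,\qquad k(x)\ge f(x-1)\quad(x>1). \tag{15}$$
In particular, $k$ is discontinuous at $1$. It follows that $m$ is not given by a bounded density on all of $[-1,1]$, and so $m\ne0$.

For two solutions, (13) and (14) give $m_1-m_2=(p_2-p_1)e_1$. The left side has bounded density near $-1$, whereas $e_1\ge\check m_1/r_1$ does not. Hence $p_1=p_2$ and $m_1=m_2$.

*Part (b).* We have $M(\lambda)=T[e^{\lambda y}]$, so
$$M_0(\lambda):=e^{-\lambda}M(\lambda)=1+b\lambda+\int\big(1-e^{-\lambda(1-y)}\big)\nu(dy). \tag{16}$$
For $0<\omega\le\pi/2$, the real part of $M_0(i\omega)$ is at least $1$ and its imaginary part is at least $0$. One of these inequalities is strict, since $m\ne0$. Thus $R>1$, and $\kappa:=\chi-\omega$ satisfies
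$$0\le\kappa<\pi/2,\qquad R\cos\kappa\ge1. \tag{17}$$
∎

## Appendix B: Proof of Lemma 2

*Positivity.* This step uses only $\chi+|c|<\pi/2$, so it also applies to $P_0$. The atoms in (8) are nonnegative. The density is unchanged by $(x,c)\mapsto(-x,-c)$, so we may assume $\tau:=\omega x+c\ge0$. Then
$$0\le\tau+\kappa\le\chi+c<\pi/2.$$
Write $\eta=\chi-\omega y$, which lies in $[\kappa,\chi+\omega]\subset[0,\pi]$. Expanding $R\cos\tau=T[\cos(\tau+\chi-\omega y)]$ by (11), we find that the density at $x$ equals
$$\cos(\tau+\kappa)+b\omega\sin(\tau+\kappa)+\int\Gamma(y)\,\nu(dy),$$
where
$$\Gamma(y)=\cos(\tau+\kappa)-\cos(\tau+\eta)1_{y>x}+\cos(\eta-\tau)1_{y\le-x}.$$
It suffices to check $\Gamma\ge0$, and there are four cases.

1. If $y>|x|$, then $\tau+\kappa\le\tau+\eta\le\chi+c$, so $\Gamma\ge0$.
2. If $-x<y\le x$, then $\Gamma=\cos(\tau+\kappa)>0$.
3. If $x<y\le-x$, then $\Gamma=\cos(\tau+\kappa)+2\sin\tau\sin\eta>0$.
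4. If $y\le-|x|$, then $\Gamma=2\cos\frac{\eta+\kappa}2\cos\big(\tau-\frac{\eta-\kappa}2\big)$. Both factors are positive, because $0\le\frac{\eta+\kappa}2\le\chi$ and $0\le\frac{\eta-\kappa}2\le\omega$.

*Response.* Define the complex measure
$$U=b\delta_1+\Big(\int_{[-1,x]}e^{i\omega(x-y)}\nu(dy)\Big)1_{(-1,1)}\,dx.$$
For a test function $\varphi$, Fubini's theorem and (16) give
$$\begin{aligned}-\int(\varphi'+i\omega\varphi)\,dU&=-b\varphi'(1)-i\omega b\varphi(1)-\int\big(e^{i\omega(1-y)}\varphi(1)-\varphi(y)\big)\nu(dy)\\&=-T\varphi+Re^{-i\kappa}\varphi(1).\end{aligned}$$
That is, $U'-i\omega U=-T+Re^{-i\kappa}\delta_1$. Let $U^*$ be the conjugate reflection of $U$, and put
$$Z=Re^{i\omega x}1_{(-1,1)}\,dx+e^{i\chi}U+e^{-i\chi}U^*.$$
The point masses containing $R$ cancel on differentiation, leaving
$$Z'-i\omega Z=e^{-i\chi}\check T-e^{i\chi}T.$$
Both $f*T$ and $f*\check T$ vanish on $(-1,1)$. Hence $f*Z$ is a constant multiple of $e^{i\omega\theta}$ on $[-1,1]$. Since $Z=Z^*$, the constant $\int f\,dZ$ is real. Since $P_c=\operatorname{Re}(e^{ic}Z)$, it equals $\int f\,dP_0=C>0$, and
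$$(f*P_c)(\theta)=C\cos(\omega\theta+c),\qquad|\theta|\le1. \tag{18}$$

*Normalization.* Write $q^\sharp(x)=-q(-x)$. Let $s_t$ equal $-1$ on $(-t,-1)$ and $+1$ on the rest of $\Omega$. Directly from $k=-K'$,
$$\langle k,s_t\rangle=r+2\tilde K(t),\qquad\langle k,s_t^\sharp\rangle=r-2K(t). \tag{19}$$
Define the bounded function
$$q(x)=1-2\cdot1_{x\ge-t}+2Q((-\infty,x]).$$
On $\Omega$ it equals $s_t+\epsilon1_{x>1}$, where $\epsilon=2(Q(\mathbb R)-1)$. By (9), (18) and Lemma 1(c), $u=f*q$ satisfies
$$u'(\theta)=2(f*Q)(\theta)-2f(\theta+t)=\omega\cos(\omega\theta+c)$$
on $[-1,1]$. Thus $u=\sin(\omega\theta+c)+d$ there, for some constant $d$.

Apply (12) to $q$ and to $q^\sharp$. Using $T[\sin(\omega y\pm c)]=R\sin(\chi\pm c)$, together with (7) and (19), we obtain
$$d=\epsilon(1-p),\qquad d=\epsilon p.$$
Since $p<1/2$, both $\epsilon$ and $d$ vanish. So $Q$ is a probability measure, and $q$ represents the quantizer $(t,Q)$. ∎

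## Appendix C: Proof of Theorem 1

*Step 1: A bound for every quantizer.* Define
$$\mathcal H_\omega(q)=\arcsin\frac{\langle k,q\rangle}R+\arcsin\frac{\langle k,q^\sharp\rangle}R.$$
Suppose $\psi'\ge\omega$ on $[-1,1]$, where $0<\omega<\pi/2$. Then
$$u(y)\le\sin\big(\psi(1)-\omega(1-y)\big),$$
with equality at $y=1$, and $u'(1)\ge\omega\cos\psi(1)$. The signs in (11) therefore give
$$1\ge\langle k,q\rangle=Tu\ge R\sin(\psi(1)+\kappa).$$
If $\psi(1)+\kappa>\pi/2$, then $\psi(1)<\pi/2$ makes the right side larger than $R\cos\kappa$, contradicting (17). Hence
$$\psi(1)+\kappa\le\arcsin(\langle k,q\rangle/R). \tag{20}$$
Adding the same inequality for the mirror image yields
$$2\chi(\omega)\le\psi(1)-\psi(-1)+2\kappa\le\mathcal H_\omega(q). \tag{21}$$

*Step 2: A single crossing.* For $x>1$, (1) gives
$$k(\pm x)=\tfrac12\mathbb E\big[\Lambda e^{-\Lambda x}M(\pm\Lambda)\big]. \tag{22}$$
By (16), $M_0$ is nondecreasing on $\mathbb R$ and $M_0(0)=1$. For $\lambda\ge0$, the ratio
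$$M(-\lambda)/M(\lambda)=e^{-2\lambda}M_0(-\lambda)/M_0(\lambda)$$
starts at $1$ and is at most $e^{-2\lambda}$. It decreases strictly while positive, and once nonpositive it stays so. In particular, $k(x)>k(-x)$ for $x>1$.

Fix $0<\zeta<1$, and let $\lambda_0$ be the unique point where the ratio equals $\zeta$. The derivative of $e^{\lambda_0x}(k(-x)-\zeta k(x))$ is
$$\tfrac12\mathbb E\big[\Lambda e^{(\lambda_0-\Lambda)x}(\lambda_0-\Lambda)\big(M(-\Lambda)-\zeta M(\Lambda)\big)\big].$$
This is strictly positive unless $\Lambda=\lambda_0$ almost surely. That exception would give $k(-x)=\zeta k(x)$ for all $x>1$, contrary to (15). By (15) again, $k(-x)-\zeta k(x)$ is negative near $x=1$. So it is negative on $(1,t)$ and positive on $(t,\infty)$, for some $t\in(1,\infty]$. For $\zeta=1$ the same holds with $t=\infty$.

*Step 3: Maximizers of $\mathcal H_\omega$.* The pairs $(\langle k,q\rangle,\langle k,q^\sharp\rangle)$ form a convex set, which is compact by weak-* compactness. At a maximizer of $\mathcal H_\omega$, both partial derivatives are positive and finite. After taking a mirror image if necessary, first-order optimality shows that $q$ maximizes
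$$\langle k,q\rangle+\zeta\langle k,q^\sharp\rangle=\int q(x)\big(k(x)-\zeta k(-x)\big)dx$$
for some $0<\zeta\le1$. By Step 2, $q=s_t$ on $\Omega$ for some $t\in(1,\infty]$. In view of (19),
$$\max_q\mathcal H_\omega(q)=\max_{1<t\le\infty}H(\omega,t).$$

*Step 4: Parts (a) and (b).* Both sides of (5) extend continuously to $[0,\pi/2]$. At $0$, the left side vanishes and the right side is at least $2\arcsin r>0$. At $\pi/2$, the left side is at least $\pi$ and the right side is less than $\pi$. So a root $\omega_*$ exists. For each maximizing $t$, Lemma 2 supplies a quantizer with $\psi'=\omega_*$ on $[-1,1]$.

Now let any quantizer satisfy $\psi'\ge\omega_*$ on $[-1,1]$. By Step 3 and (5), equality holds throughout (21), so $\psi'=\omega_*$ there. This proves $\phi(f)=\omega_*^{-2}$, and hence also uniqueness of the root.

Equality also makes $q$ a maximizer of $\mathcal H_{\omega_*}$. Up to mirror image, $q=s_t$ on $\Omega$ for a maximizing $t$. Equality in (20) then gives $u=\sin(\omega_*\theta+c)$, with $c$ as in (7). The difference between $q$ and the quantizer of Lemma 2 is supported in $[-1,1]$, and it vanishes by (14).

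*Step 5: Part (c).* If $q=q^\sharp$, then
$$\langle k,q\rangle=\int_1^\infty\big(k(x)-k(-x)\big)q(x)\,dx\le r,$$
with equality only if $q=s_\infty$ on $\Omega$. For $t=\infty$, (7) gives $c=0$, so $Q$ is even and the constructed quantizer is antisymmetric.

Step 4 therefore applies within the antisymmetric class. It gives a unique optimizer and the value $\omega_A^{-2}$, where $\omega_A$ is the unique root in $(0,\pi/2)$ of $\chi=\arcsin(r/R)$. For $0<\omega<\omega_A$ we have $0<\chi<\arcsin(r/R)$. Since
$$R\sin\chi=\sin\omega+\omega\int\cos(\omega z)\,m(dz)=\frac{r\omega}2\int\cos(\omega z)\,e(dz),$$
this root is the smallest positive solution of (6). Finally, $\omega_A$ solves (5) exactly when $t=\infty$ maximizes $H(\omega_A,t)$. ∎

## Appendix D: Proof of Theorem 2

For $t\ge1$, put $G=K+\tilde K$ and $\Delta=K-\tilde K$. Then $G(1)=1$, $\Delta(1)=r$ and $0\le\tilde K\le p$. By (13), $\Delta=r\,(f*e)>0$.

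*Part (a).* We first prove
$$G^2\le4\Delta\max(\Delta,2p). \tag{23}$$
Wherever $\Delta\ge2p$, this follows from $G=\Delta+2\tilde K\le2\Delta$. That covers constant $\Lambda$, for which $p=0$.

Assume now that $\Lambda$ has a log-concave density. We show that $G^2/\Delta$ is nonincreasing. We use Chebyshev's covariance inequality in the following form: reweighting a distribution by a nonnegative nondecreasing function cannot lower the mean of a nondecreasing function.

Let $\mu_n=T[y^n]$. By (11),
$$\mu_{2n}=1+2nb+\int(1-y^{2n})\,d\nu,\qquad \mu_{2n+1}-\mu_{2n}=b+\int y^{2n}(1-y)\,d\nu.$$
The first sequence is positive and nondecreasing, and the second is nonnegative and nonincreasing. So $\mu_{2n+1}/\mu_{2n}$ is nonincreasing.

Let $\mathcal A$ and $\mathcal B$ be the even and odd parts of $M$. Then
$$\mathcal A(\lambda)=\sum_n\mu_{2n}\frac{\lambda^{2n}}{(2n)!},\qquad \mathcal B'(\lambda)=\sum_n\mu_{2n+1}\frac{\lambda^{2n}}{(2n)!}.$$
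On $[0,\infty)$, $\mathcal A$ is nondecreasing. So is $\mathcal A/\mathcal B'$, by Chebyshev's inequality applied in the index $n$.

Fix $t>1$, and let $h(\lambda)$ be $e^{-\lambda t}$ times the density of $\Lambda$. Integrating (22) gives $G=\int\mathcal Ah$ and $\Delta=\int\mathcal Bh$. Put
$$\bar h(\lambda)=\int_\lambda^\infty h,\qquad \ell(\lambda)=\frac1{\bar h(\lambda)}\int_\lambda^\infty(z-\lambda)h(z)\,dz,$$
on the set where $\bar h>0$. A log-concave density has nondecreasing hazard rate and nonincreasing mean residual life [12]. Thus $h/\bar h$ is nondecreasing and $\ell$ is nonincreasing. The conditional mean $\lambda+\ell(\lambda)$ is nondecreasing.

Use Tonelli's theorem, and then reweight by the nondecreasing function $\mathcal Ah/(\mathcal B'\bar h)$. This gives
$$-\frac{\Delta'}\Delta=\frac{\int(\lambda+\ell)\mathcal B'\bar h}{\int\mathcal B'\bar h}\le\frac{\int(\lambda+\ell)\mathcal Ah}{\int\mathcal Ah}\le-\frac{G'}G+\ell(0).$$
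Reweighting by $\mathcal A$ gives $\ell(0)=\int\lambda h/\int h\le-G'/G$. Hence
$$-\Delta'/\Delta\le-2G'/G, \tag{24}$$
and $G^2/\Delta$ is nonincreasing.

We have $-\Delta'=k(t)-k(-t)$ and $-G'=k(t)+k(-t)$. By (15), their ratio tends to $1$ as $t\downarrow1$. So (24) gives $r\ge1/2$, that is, $\Delta(1)\ge2p$. If $\Delta(t)<2p$, choose $t_0\in[1,t)$ with $\Delta(t_0)=2p$. Then
$$G(t)^2/\Delta(t)\le G(t_0)^2/(2p)\le8p,$$
which completes the proof of (23).

Now fix $\omega\in(0,\pi/2)$ and a finite $t>1$, and put $a=(R-r)/2>p$. We claim that
$$\sqrt{a+K}+\sqrt{a-\tilde K}\ge2\sqrt a. \tag{25}$$
After squaring, this reads $2\sqrt{(a+K)(a-\tilde K)}\ge2a-\Delta$, which is immediate if $\Delta\ge2a$. Otherwise (23) gives
$$4(a+K)(a-\tilde K)-(2a-\Delta)^2=8a\Delta-G^2\ge0.$$

Finally, (4) can be written as
$$H(\omega,t)=\pi-2\arcsin\sqrt{\frac{a+K}R}-2\arcsin\sqrt{\frac{a-\tilde K}R}.$$
The arcsine is increasing and strictly convex on $[0,1]$, and its two arguments here differ. So (25) gives $H(\omega,t)<H(\omega,\infty)$. Theorem 1 now proves (a).

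*Part (b).* If $f/\bar F^2=(1/\bar F)'$ were bounded away from zero at infinity, then $w\bar F(w)$ would be bounded. Hence there are $w_n\to\infty$ with $f(w_n)=o(\bar F(w_n)^2)$. At $t_n=w_n+1$, equations (3) and (13) give
$$K(t_n)\ge\bar F(w_n),\qquad \Delta(t_n)\le r\,e([-1,1])\,f(w_n).$$
Thus $\Delta(t_n)=o(K(t_n)^2)$.

The arcsine has positive second derivative at $r/R(\omega_A)\in(0,1)$. Taylor's theorem therefore gives constants $C_1,C_2>0$ such that, for all large $t$,
$$H(\omega_A,t)-H(\omega_A,\infty)\ge-C_1\Delta(t)+C_2K(t)^2.$$
This is positive at $t_n$ for large $n$. By Theorem 1(c), $\phi(f)<\phi_A(f)$. If $t=\infty$ were a maximizer at $\omega_*$, we would have $\omega_*=\omega_A$. So every maximizer is finite. ∎

## Appendix E: Proof of Proposition 1

An antisymmetric quantizer has $u(0)=0$ and $|u'(0)|\le\int|f'|=2f(0)$. Hence $\phi_A(f)\ge1/(4f(0)^2)$.

Consider instead the quantizer that outputs $\mathcal S_0$ exactly on $[-3,0)$. For $|\theta|\le1$ it satisfies
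$$1-g(\theta)\le3f(0),\qquad g'(\theta)=f(\theta)-f(\theta+3)\ge f(1)-f(2).$$
By (2),
$$\frac{\phi_A(f)}{\phi(f)}\ge\frac{(f(1)-f(2))^2}{12f(0)^3}.$$
Here $f(0)=1/(2s\,\Gamma(1+1/\beta))$, where $\Gamma$ is the Gamma function. As $s\to\infty$, the right side is asymptotic to
$$\tfrac16(2^\beta-1)^2\,\Gamma(1+1/\beta)\,s^{1-2\beta}.$$
∎
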